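\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Emergence Without a Mixing Assumption:\\ A Rate Law for Minibatch Training of Analytic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

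\begin{document}
\maketitle

\begin{abstract}
The nucleation theory of training predicts that a capability arrives after a memoryless wait whose length is exponential in a barrier. The prediction rests on the unproved premise that transformer SGD mixes inside a basin. The available large-deviation theory of SGD cannot supply it, because that theory needs gradient noise of full rank, which the symmetries of attention forbid.

We prove the rate law for the discrete algorithm, with \textbf{no diffusion approximation, no injected noise and no assumption on the rank of the noise}. Take a real-analytic network of any depth, such as a softmax transformer, and a finite data distribution such that every parameter in use affects two examples differently. For almost every weight-decay penalty, SGD with small learning rate $\eta$ and batch size $B$ then behaves, on all exponential time scales, as a finite Markov chain on the local minima. Its rates are $\exp(-(V+o(1))B/\eta)$, where $V$ is the relative-entropy cost of the cheapest \emph{curriculum} that makes the transition. The reduction also holds for momentum and Adam with slowly updated moments.

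Two consequences and one limitation follow. \emph{Concentration}: when target data have a small share $c$, the rate obeys a law of mass action whose order is the least number of target examples that can teach the capability. \emph{Parts}: barriers add over parts driven by independent data, and need not add otherwise. \emph{Memory}: ``almost every'' cannot be dropped, since under decay toward exactly zero a dormant weight can record the age of the run.
\end{abstract}

\section{Introduction: the rate law and its unproved premise}
\label{sec:intro}

Dong \citep{dong} models the formation of a circuit as nucleation. A network waits in a metastable state and leaves it after an exponentially distributed time, at a rate that depends on the concentration $c$ of relevant data and falls exponentially in the number of missing parts. The derivation is conditional on Assumption~1 of that paper: SGD is a diffusion, and it mixes well enough in the pre-formation basin for classical escape theory to apply. The paper ends by posing mixing for transformer SGD as its main open problem.

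There are three obstacles. \textbf{The noise has no density.} There are finitely many minibatches, so runs from two different weights typically have mutually singular laws at every step. Mixing in total variation is false. \textbf{The noise is singular everywhere.} Multiplying the value map of a head by $s$ and its output map by $1/s$ changes no loss. All per-example gradients are orthogonal to this direction, so the positive-definite covariance assumed in \citep{azizian24,azizian25} is not available at any point of parameter space. \textbf{The diffusion is wrong at these time scales.} Even in one dimension it can predict escapes that SGD never makes \citep{shirokoff}.

We work with the data stream directly. A rare transition occurs when the i.i.d.\ stream happens to imitate a curriculum $q_t$, that is, a time-dependent reweighting of the data distribution $p$. We prove that such transitions occur at constant rates
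\begin{equation}
J=\exp\Big(-\frac{V+o(1)}{T}\Big),\qquad T=\frac{\eta}{B},\qquad
V=\inf_{q\text{ makes the transition}}\int \KL(q_t\,\|\,p)\,dt .
\label{eq:law}
\end{equation}
Theorem~\ref{thm:main} (\S\ref{sec:core}) gives this law, with a Markov description of the whole run, under three conditions. The only one that concerns the noise asks it to excite the unstable modes of saddles. Nothing is asked of it at minima. Theorem~\ref{thm:generic} (\S\ref{sec:generic}) proves all three conditions for analytic architectures with a generic weight decay. We then compute how $V$ depends on concentration and on parts (\S\ref{sec:reading}), and show that genericity is needed (\S\ref{sec:negative}).

\textbf{Scope.} The results are limits as $\eta\to0$ for a fixed network. Standard results that we use are marked as cited, and everything else is proved. Section~\ref{sec:scope} lists what is not covered.

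\section{Setting: training as a random curriculum}
\label{sec:setting}

Let $\Z$ be a finite set of examples and $p$ a probability vector on $\Z$ with positive entries. Each example has a $C^2$ vector field $F_z$ on $\R^d$. Write $F(x)u=\sum_z u_zF_z(x)$. The \emph{mean field} is $b=Fp$, with Jacobian $b'$.

\begin{definition}[Run]
Step $k$ draws $B$ independent examples from $p$, with empirical law $\hat p_k$, and sets
\begin{equation}
X_{k+1}=X_k+\eta F(X_k)\hat p_k+\eta^2\,\Xi(X_k;\eta,\hat p_k).
\label{eq:run}
\end{equation}
The term $\Xi$ and its $x$-derivative are bounded on compact sets, uniformly in $\eta\le1$ and $\hat p_k$. We measure time as $t=\eta k$ and write $X(t)=X_k$. One unit of time consumes $1/T$ examples, where $T=\eta/B$.
\end{definition}

For SGD with losses $\ell_z$ and penalty $\mathcal R$ we have $F_z=-\nabla(\ell_z+\mathcal R)$ and $\Xi=0$. Then $b=-\nabla L$, where $L=\sum_zp_z\ell_z+\mathcal R$.

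\begin{definition}[Formation]
A \emph{probe} is a locally Lipschitz function $\psi$ with $\{\psi\le1\}$ compact. The formation time at level $a\in(0,1)$ is $\tau=\min\{t:\psi(X(t))\ge a\}$.
\end{definition}

For a capability score $\phi\in[0,1]$ one takes $\psi=\max(\phi,|x|-R)$ with $R$ large, so the run is also stopped if it blows up. Fix a closed ball $\Omega$ containing the $1$-neighborhood of $\{\psi\le1\}$. Let $\Eq$ be the set of zeros of $b$ in $\Omega$.

\begin{assumption}[Proved for analytic networks in \S\ref{sec:generic}]
\label{as:main}
\textbf{(H1)} For $e\in\Eq$, the matrix $b'(e)$ has no eigenvalue on the imaginary axis.
\textbf{(H2)} There are a $C^1$ function $E$ and $\kappa>0$ with $\nabla E\cdot b\le-\kappa|b|^2$ and $|\nabla E|\le|b|/\kappa$ on $\Omega$.
\textbf{(H3)} For $e\in\Eq$, no left eigenvector of $b'(e)$ whose eigenvalue has positive real part annihilates all the vectors $F_z(e)$ with $p_z>0$.
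\end{assumption}

By (H1), $\Eq$ is finite. A zero is a \emph{sink} if all its eigenvalues have negative real part, and a \emph{saddle} otherwise. For SGD the sinks are the local minima of $L$. Let $m_1,\dots,m_r$ be the sinks in $\{\psi<a\}$. The \emph{basin} of $m_i$ consists of the points whose orbit under $\dot x=b(x)$ stays in $\{\psi<a\}$ and tends to $m_i$.

\begin{definition}[Curriculum and barrier]
A \emph{curriculum} is a measurable path $q_t$ of probability vectors on $\Z$. Its trajectory solves $\dot x=F(x)q_t$, and its cost is $\cost(q)=\int\KL(q_t\|p)\,dt$. The barrier $V_{i\dagger}(a)$ is the infimum of the cost over curricula whose trajectory from $m_i$ reaches $\{\psi\ge a\}$. The barrier $V_{ij}(a)$ is the infimum over curricula, eventually equal to $p$, whose trajectory from $m_i$ stays in $\{\psi<a\}$ and tends to $m_j$. An empty infimum is $\infty$.
\end{definition}

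Limits are taken along any fixed sequence of pairs $(\eta,B)$ with $\eta\to0$ and $\sum e^{-1/T}<\infty$. One example is $\eta=1/n$ with arbitrary batch sizes.

\section{The mathematical core: training is a finite Markov chain}
\label{sec:core}

\begin{theorem}[Rate law]
\label{thm:main}
Suppose (H1)--(H3) hold. For almost every level $a$ and every $\varrho>0$ there are a spacing $t_0=e^{o(1/T)}$ and a transition matrix $Q$ on $\{1,\dots,r,\dagger\}$, with $\dagger$ absorbing, that have the following properties.

\textbf{(i) (Forgetting.)} There are constants $C,\kappa_0>0$ such that two runs started near the same sink and fed the same data are within $Ce^{-\kappa_0t}$ of each other at time $t$, except with probability $C(1+t)e^{-\kappa_0/T}$.

\textbf{(ii) (Reduction.)} For every start with $\psi(X_0)<a$, the data stream defines a Markov chain $(I_n)_{n\ge1}$ with matrix $Q$ and times $s_1<s_2<\cdots$. For every $A<\infty$, with probability $1-o(1)$ uniformly in $X_0$, all $n\le e^{A/T}$ satisfy
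\[
nt_0\le s_n\le(1+T)nt_0,\qquad I_n=\dagger\iff\tau\le s_n,\qquad |X(s_n)-m_{I_n}|\le\varrho\ \text{ if }I_n\ne\dagger .
\]
Moreover $\PP(I_1=i)\to1$, uniformly for $X_0$ in compact subsets of the basin of $m_i$.

\textbf{(iii) (Rates.)} For $j\ne i$, including $j=\dagger$, the rates $J_{ij}=Q_{ij}/t_0$ satisfy
\[
-T\ln J_{ij}\to V_{ij}(a)\in(0,\infty].
\]
\end{theorem}

\emph{Proof chain} (full proof in App.~\ref{app:main}). By (H3), small errors in a curriculum can be corrected by reweighting the data slightly. With the method of types, this gives matching bounds on the probability of a transition. Typical data contract a neighborhood of each sink. After a long typical stretch we therefore replace the state by the one that the same data would have produced from the sink itself. The modified run regenerates exactly. The replacement is so small that no excursion across a saddle lasts long enough to amplify it, so the true run shadows the modified one.

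We turn to the waiting time. A \emph{forest} is a set of arrows $i\to j$, with $i$ a sink and $j\ne i$ a sink or $\dagger$, that has no cycle and at most one arrow out of each sink. Let $W_k$ be the least value of $\sum V_{ij}$ over forests with $k$ arrows. The \emph{depths} are $d_k=W_k-W_{k-1}$, for $1\le k\le r$.

\begin{corollary}[Memoryless waiting]
\label{cor:exp}
In Theorem~\ref{thm:main}, let $X_0$ lie in a fixed compact subset of the basin of $m_i$.

\textbf{(a)} If $V_{i\dagger}$ is finite and smaller than $V_{ij}$ for every other sink $j$, then $\PP(J_{i\dagger}\tau>t)\to e^{-t}$, uniformly in $t\ge0$ and $X_0$.

\textbf{(b)} If $d_1<\dots<d_r<\infty$, there are rates $J_k=e^{-(d_k+o(1))/T}$ and weights $c_k\ge0$ of sum one, depending on $(\eta,B)$, such that $\sup_{t\ge0}|\PP(\tau>t)-\sum_kc_ke^{-J_kt}|\to0$.
\end{corollary}

\begin{proof}
Let $\zeta$ be the first $n$ with $I_n=\dagger$. On the event in (ii), if $\zeta\le e^{A/T}$ then $(\zeta-1)t_0\le\tau\le(1+T)\zeta t_0$. So it suffices to prove both claims for $t_0\zeta$, given $I_1=i$.

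(a) The chain leaves $i$ after a geometric time with parameter $(1+o(1))Q_{i\dagger}\to0$. It then goes to $\dagger$ with probability $1-o(1)$.

(b) We use the matrix-forest theorem (cited; \citealp{chaiken}). The restriction of $I-Q$ to the sinks has characteristic polynomial $\sum_k(-1)^ke_k\nu^{r-k}$, where $e_k$ is the sum of $\prod Q_{ij}$ over forests with $k$ arrows. By (iii), $e_k=e^{-(W_k+o(1))/T}$. Put $d_0=0$ and $d_{r+1}=\infty$. At $\nu=e^{-\gamma/T}$ with $d_k<\gamma<d_{k+1}$, the $k$-th term dominates. The signs alternate, so there are $r$ simple real roots $\nu_k=e^{-(d_k+o(1))/T}$. Hence $\PP(\zeta>n+1)=\sum_kc_k(1-\nu_k)^n$ with $\sum_k c_k=1$.

At $n=\lceil e^{\gamma/T}\rceil$ with $d_j<\gamma<d_{j+1}$, this probability is $\sum_{k>j}c_k+o(\max_k|c_k|)$. These values lie in $[0,1]$ and decrease in $j$. So the $c_k$ are bounded and at least $-o(1)$, and changing them by $o(1)$ makes them a probability vector. Take $J_k=\nu_k/t_0$.
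\end{proof}

\begin{remark}[What can be forecast]
Because (a) is uniform in the start, the Markov property lets us apply it at any stopping time at which the run is still in the compact set. The whole history of the weights then leaves the limiting law of the remaining wait unchanged. Part (b) is the rate-determining-step principle invoked in \citep{dong}. When the depths are separated, the wait is exponential on each of its time scales, however many minima lie on the way.
\end{remark}

\section{Proving the hypotheses: noise of rank one is enough}
\label{sec:generic}

Let each $\ell_z$ be real-analytic in $\theta\in\R^d$. This covers transformers built from softmax attention, GELU or SiLU units, layer normalization with a positive constant, and cross-entropy. Call the losses \emph{responsive} if every coordinate on which some $\ell_z$ depends also affects some difference $\ell_z-\ell_{z'}$. For cross-entropy this is automatic when every label has positive probability for every input, because the differences determine the predicted probabilities. Weight decay is the penalty
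\[
\mathcal R(\theta)=\tfrac12\sum_k\lambda_k(\theta_k-\mu_k)^2 .
\]

We also treat Adam. If $g$ is the minibatch gradient of the penalized loss, the update is, coordinatewise,
\begin{equation}
u\leftarrow u+\eta\omega_1(g-u),\qquad v\leftarrow v+\eta\omega_2(g^2-v),\qquad \theta\leftarrow\theta-\eta D(v)u .
\label{eq:adam}
\end{equation}
Here $0<\omega_2<4\omega_1$ and $D(v)=(v+\epsilon_0)^{-1/2}$ with $\epsilon_0>0$. We extend $D$ from $v\ge0$ to a smooth, positive, non-increasing function on $\R$. Momentum SGD is the case $D\equiv1$. For a fixed batch size, \eqref{eq:adam} has the form \eqref{eq:run} in the state $(\theta,u,v)$ if whole minibatches are taken as the examples. Then $T=\eta$.

\begin{theorem}[Analytic architectures]
\label{thm:generic}
Let the losses be real-analytic and responsive. For Lebesgue-almost every $(\lambda,\mu)\in(0,\infty)^d\times\R^d$, SGD satisfies (H1)--(H3) on every ball. So do momentum SGD and Adam at each fixed batch size. Theorem~\ref{thm:main} therefore holds for every probe.
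\end{theorem}

The penalty may be an arbitrarily small random perturbation of ordinary weight decay. The data set may have two examples, in which case the SGD noise has rank at most one.

\begin{proof}
Write $\bar\ell=\sum_zp_z\ell_z$, $g_z=\nabla\ell_z-\nabla\bar\ell$ and $H=\nabla^2\bar\ell+\operatorname{diag}\lambda$.

\emph{Step 1: the critical points.} Let $\mathsf D(\theta)$ be a continuous, positive, diagonal matrix that does not depend on $(\lambda,\mu)$. We claim that for almost every $(\lambda,\mu)$, at every critical point of $L$,
\begin{equation}
H\text{ is invertible, and no eigenvector of }\mathsf DH\text{ is orthogonal to all the }g_z\text{ unless its eigenvalue is positive.}
\label{eq:claim}
\end{equation}
Coordinates on which no $\ell_z$ depends form a separate positive diagonal block of $H$, so we may delete them. By responsiveness, some fixed linear combination $\xi$ of the $g_z$ has no identically vanishing coordinate. By analyticity, $\prod_k\xi_k(\theta)\ne0$ for almost every $\theta$. Consider
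\[
\chi(\theta,\lambda)=\det\big[\xi,\ H\mathsf D\xi,\ \dots,\ (H\mathsf D)^{d-1}\xi\big].
\]
This is a polynomial in $\lambda$, and its top-degree part is the Vandermonde expression
\[
\prod_k\xi_k\prod_{k<l}(\lambda_l\mathsf D_l-\lambda_k\mathsf D_k).
\]
It is thus a nonzero polynomial for almost every $\theta$. By Fubini, $\mathcal N_\lambda=\{\theta:\chi(\theta,\lambda)=0\}$ is a null set for almost every $\lambda$.

Fix such a $\lambda$. A point $\theta$ is critical exactly when $\mu=\Theta(\theta):=\theta+(\operatorname{diag}\lambda)^{-1}\nabla\bar\ell(\theta)$. The set $\Theta(\mathcal N_\lambda)$ is null because $\Theta$ is smooth. The critical values of $\Theta$ form a null set by Sard's theorem. For every other $\mu$, each critical point has $\det H\ne0$ and $\chi\ne0$. The set of exceptional pairs is the projection of a closed set, hence measurable, and so it is null. Finally, an eigenvector of $\mathsf DH$ orthogonal to $\xi$ would be orthogonal to every $(H\mathsf D)^k\xi$, forcing $\chi=0$. This proves \eqref{eq:claim}.

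\emph{Step 2: SGD.} Take $\mathsf D=I$. At a zero, $b'=-H$ and $F_z=-g_z$, so \eqref{eq:claim} gives (H1) and (H3). Condition (H2) holds with $E=L$.

\emph{Step 3: Adam and momentum.} With $S(\theta)=\EE g^2$, the mean field is
\[
b=\big(-D(v)u,\ \omega_1(\nabla L-u),\ \omega_2(S-v)\big).
\]
At a zero we have $u=0$, $\nabla L=0$ and $v=\operatorname{Var}g(\theta)$. This variance does not depend on $(\lambda,\mu)$, so we apply Step~1 with $\mathsf D=\operatorname{diag}D(\operatorname{Var}g)$. The Jacobian is
\[
b'=\begin{pmatrix}0&-\mathsf D&0\\ \omega_1H&-\omega_1I&0\\ \omega_2S'&0&-\omega_2I\end{pmatrix}.
\]
Its eigenvalues are $-\omega_2$ and the roots of $s^2+\omega_1s+\omega_1\nu$, where $\nu$ is an eigenvalue of $\mathsf DH$. Each $\nu$ is real and nonzero. This gives (H1), and shows that the unstable eigenvalues are real.

A left eigenvector $(w_\theta,w_u,w_v)$ with eigenvalue $s>0$ satisfies $w_v=0$, $sw_\theta=\omega_1Hw_u$ and $\omega_1\mathsf DHw_u=-s(s+\omega_1)w_u$. In particular $w_u\ne0$. Its pairing with the field of the minibatch $(z,\dots,z)$ is $\omega_1w_u\cdot g_z$. So \eqref{eq:claim} gives (H3).

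For (H2) we start from the energy of \citep{barakat}, $E_0=L+\frac1{2\omega_1}\sum_kD(v_k)u_k^2$. Since $D'\le0$, $S\ge0$ and $-vD'(v)\le D(v)/2$,
\[
\nabla E_0\cdot b=\sum_ku_k^2\Big(-D(v_k)+\frac{\omega_2}{2\omega_1}D'(v_k)(S_k-v_k)\Big)\le-\Big(1-\frac{\omega_2}{4\omega_1}\Big)\sum_kD(v_k)u_k^2 .
\]
On a ball, Young's inequality shows that $E_1=|v-S|^2-u\cdot\nabla L$ satisfies
\[
\nabla E_1\cdot b\le-\omega_2|v-S|^2-\tfrac{\omega_1}2|\nabla L|^2+C|u|^2.
\]
There $|b|$ is comparable to $|u|+|\nabla L|+|v-S|$, and this sum bounds $|\nabla E_0|$ and $|\nabla E_1|$ up to a constant. Hence $E=E_0+\eps E_1$ satisfies (H2) for small $\eps>0$.
\end{proof}

\section{Reading the barrier: concentration and parts}
\label{sec:reading}

\subsection{Concentration: a law of mass action}

Split $\Z$ into base examples $\Z_0$ and target examples $\Z_1$. Train by SGD on $p_c=(1-c)p_0+cp_1$, where $p_j$ has support $\Z_j$. Suppose the base run, $c=0$, satisfies (H1) and (H3). Theorem~\ref{thm:generic} provides this for responsive analytic base losses. Both conditions are open, so Theorem~\ref{thm:main} applies for all small $c>0$. A base minimum $m$ with $\psi(m)<a$ continues to a minimum $m(c)\to m$. Write $V(c)$ for the barrier from $m(c)$ to level $a$.

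\begin{definition}[Critical nucleus]
The critical nucleus $n_*(a)$ is the infimum of the \emph{target exposure} $\int q_t(\Z_1)\,dt$ over curricula whose trajectory from $m$ reaches level $a$.
\end{definition}

To leading order, $n_*B/\eta$ is the number of target examples needed by a teacher who may arrange the base data freely.

\begin{theorem}[Mass action]
\label{thm:mass}
At every continuity point $a$ of the monotone function $n_*$,
\[
\lim_{c\to0}\frac{V(c)}{\ln(1/c)}=n_*(a).
\]
\end{theorem}

The proof is in App.~\ref{app:mass}. Its difficulty is that the stream supplies exposure $c$ per unit time at no cost, and curricula may be arbitrarily long. We show that this free exposure cannot accumulate.

\begin{remark}
Letting $T\to0$ and then $c\to0$, the formation rate is
\[
J=c^{\,(n_*+o(1))B/\eta}.
\]
In this regime the concentration therefore enters the exponent, whereas \citep{dong} places it in a prefactor. If $n_*<\infty$, first passage has no concentration floor: the barrier is finite for every small $c>0$. The law can still look like a floor, because halving $c$ costs on average a factor $2^{n_*B/\eta}$. Whether a formed circuit is then retained is a separate question.
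\end{remark}

\subsection{Parts: additivity is a property of the data}

\begin{proposition}[When barriers add]
\label{prop:add}
Let $x=(x^1,\dots,x^K)$ and $z=(z^1,\dots,z^K)$, and let block $k$ of $F_z$ depend only on $(x^k,z^k)$. Start at a sink. Let $V_k$ be the least cost for block $k$ alone to reach $\psi_k(x^k)\ge a$, and $V$ the least cost for all blocks to do so at once.
\textbf{(a)} If $z^1,\dots,z^K$ are independent, then $V=\sum_kV_k$. Parts already in place contribute zero.
\textbf{(b)} If the blocks are identical copies with identical starts and $z^1=\dots=z^K$, then $V=V_1$.
\end{proposition}

\begin{proof}
(a) Block $k$ is driven by the marginal $q^k$, and $\KL(q\|\bigotimes_kp^k)\ge\sum_k\KL(q^k\|p^k)$. Conversely, take nearly optimal curricula for the blocks. Delay them by resting at the sink so that they end together, and use their product. (b) The blocks remain equal under every curriculum supported on the data.
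\end{proof}

Identical blocks have the same mean field and the same marginal noise in (a) and (b). The factor $e^{-\beta K}$ thus cannot be deduced from the loss landscape and the part count alone.

\section{A negative result: dormant weights remember}
\label{sec:negative}

If $\mu=0$, a head whose query and key maps both vanish receives no gradient in either map. An unstable direction transverse to such a set is not excited, so (H3) can fail. The next example shows that the conclusion of Theorem~\ref{thm:main} can fail with it.

Let $z$ be uniform on $\{0,\frac12\}$, let $B=1$, and let $\mathcal R$ be any weight decay with $\mu=0$. Define responsive polynomial losses by
\[
\ell_z+\mathcal R=\tfrac14x^4-\tfrac12x^2-zx-\tfrac12\big(x-\tfrac12\big)y^2+\tfrac12zy^4 .
\]
Start at $(-1,\frac18)$, and take $\psi=\max(4|y|,|x|-2)$ and $a\in(\frac12,1)$. Let the \emph{precursor time} $\sigma$ be the first time that $x\ge\frac14$.

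\begin{proposition}[A delay proportional to age]
\label{prop:dormant}
The set $\{\psi<a\}$ contains exactly one local minimum, and it has $x<0$. There are $0<A_1<A_2$ with $\PP(e^{A_1/T}\le\sigma\le e^{A_2/T})\to1$. For small $\eta$, almost surely $x\ge\frac14$ throughout $[\sigma,\tau]$, and
\[
\sigma/4\le\tau-\sigma\le12\sigma+14 .
\]
\end{proposition}

\begin{proof}
The updates are $x\leftarrow x+\eta(x-x^3+z+y^2/2)$ and $y\leftarrow y\,(1+\eta(x-\frac12-2zy^2))$. The critical points with $|y|\le\frac14$ have $y=0$ and $x^3-x=\frac14$. The roots are near $-0.84$, $-0.27$ and $1.11$, and only the first gives a minimum. The mean flow from the start converges to it, so Lemmas~\ref{lem:slots}(c) and~\ref{lem:quiet} below give the lower bound on $\sigma$. Neither lemma uses (H3).

Until $\tau$ we have $x\in[-1,\frac32]$ and $0\le2zy^2\le\frac1{16}$. Before $\sigma$ the weight $y$ shrinks, so $\sigma\le\tau$. On $[-1,\frac14]$ we have $x-x^3+\frac12>0.1$, so a streak of $O(1/\eta)$ draws of $z=\frac12$ forces $\sigma$. This gives the upper bound on $\sigma$, and $\sigma<\infty$ almost surely. The shrinking rate gives $-2\sigma\le\ln(8y(\sigma))\le-\sigma/4$.

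After $\sigma$, since $z\ge0$, the coordinate $x$ stays at least $\frac14$, passes $\frac34$ within time $3$, and then stays above $\frac34$. During those three units $\ln y$ falls by at most $1$. Afterwards it grows at rate at least $\frac16$. It never grows at rate above $1$. Formation occurs when $\ln(8y)$ reaches $\ln(2a)\in(0,\ln2)$, and both bounds follow.
\end{proof}

The run spends at least a fifth of an exponentially long wait away from the only minimum, which Theorem~\ref{thm:main}(ii) excludes. Here the precursor dates the arrival within a constant factor in every run. Dong \citep{dong} measures a precursor clock and a delay that grows with age. The example shows that dormancy can produce both. We do not claim that it explains those measurements.

\section{Scope: what is not proved}
\label{sec:scope}

The constants depend on the network and the penalty, and we give no estimate of how small $\eta$ must be. The penalty is fixed before the limit is taken. Ordinary weight decay is covered only where (H1) and (H3) can be checked, and the continuous symmetries of attention typically violate (H1). We do not treat ReLU networks, decoupled AdamW, bias correction, or moment parameters that stay fixed as $\eta\to0$. The level is almost arbitrary, with a null set that depends on the sequence $(\eta,B)$. We determine the exponent of each rate but not its prefactor, so the site and attempt factors of \citep{dong} remain open. We do not prove that the depths in Corollary~\ref{cor:exp}(b) are generically distinct. Theorem~\ref{thm:main} holds with or without ties.

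\section{Related work: escape theory and the rank of the noise}
\label{sec:related}

\textbf{Classical metastability.} The reduction to a chain on attractors and the forest formulas are due to Freidlin and Wentzell \citep{fw}. The exponential exit law is due to Day \citep{day}, and the discrete-time theory to Kifer \citep{kifer}. Zabczyk \citep{zabczyk} treats exit under degenerate noise through control theory. Martinelli, Olivieri and Scoppola \citep{mos} derive the exponential law for diffusions from the merging of trajectories driven by common noise. Our regeneration combines that idea with a metric version of Nummelin's splitting \citep{nummelin}. Recent work gives sharp prefactors for non-Gibbsian diffusions \citep{nongibbs} and for a hypoelliptic Langevin diffusion \citep{wangzhu}. Those results are sharper than ours and concern Brownian noise.

\textbf{SGD.} The closest work is by Azizian, Iutzeler, Malick and Mertikopoulos \citep{azizian24,azizian25}, who find the logarithmic asymptotics of stationary laws and mean hitting times. They allow non-isolated critical points, which we do not, and they assume a positive-definite noise covariance everywhere. We remove that assumption, obtain the distribution of the waiting time, and verify the hypotheses for networks. Shirokoff and Zaleski \citep{shirokoff} analyze the exact chain for separable losses. Wang, Oh and Rhee \citep{wor} obtain a Markov jump limit under heavy-tailed noise, where a few large jumps drive the transitions. Ersoy and Wiesner \citep{ersoy} apply a Kramers law with temperature proportional to $\eta/B$ to grokking, within a Langevin model.

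\textbf{Control and teaching.} That one input controls a linear system with generic diagonal terms is known in structural controllability \citep{lin,cowan}. Theorem~\ref{thm:generic} carries this to all critical points of a nonlinear loss at once. Steering SGD by choosing its data appears in machine teaching \citep{liu} and in data-ordering attacks \citep{shumailov}. Theorem~\ref{thm:mass} is an analogue of the nucleation theorem of physical chemistry \citep{kashchiev}, with examples in place of molecules. The attraction of SGD to invariant sets, used in \S\ref{sec:negative}, is studied in \citep{chen}.

\section{Conclusion}

For analytic networks with responsive losses and a generic weight decay, the constant-rate picture of emergence needs no mixing assumption and no injected temperature. In the small-step limit, minibatch training hops between minima as a Markov chain, and each barrier is the cost of the cheapest curriculum. For rare data that cost is set by the number of examples needed to teach the capability. The main open case is exact symmetry, where a full theory must also track how long each dormant part has been decaying.

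\appendix
\section{The rate law: steering, large deviations, and regeneration}
\label{app:main}

Constants $C$ may change from line to line and never depend on $\eta$ or $B$. By (H1),
\begin{equation}
\min\{1,\operatorname{dist}(y,\Eq)\}\le C|b(y)|\qquad(y\in\Omega).
\label{eq:dist}
\end{equation}

\subsection{Steering with data}

A \emph{forced path} is an absolutely continuous path $y$ in $\Omega$, on a bounded time interval, with $\dot y=F(y)q+w$ for a curriculum $q$ and an integrable error $w$. Put
\[
\delta=\int|w|,\qquad g=|b(y)|^2+|q-p|^2 .
\]
In this subsection $p$ may have zero entries.

\begin{lemma}[Time away from the zeros]
\label{lem:energy}
Every forced path satisfies $\int g\le C(1+\delta+\int|q-p|^2)$. In particular, $\int g\le C(1+\delta+\cost(q))$.
\end{lemma}

\begin{proof}
By (H2), $\frac d{dt}E(y)\le-\kappa|b|^2+C|b||q-p|+C|w|\le-\frac\kappa2|b|^2+C|q-p|^2+C|w|$. Integrate, using that $E$ is bounded on $\Omega$. The second claim follows from Pinsker's inequality.
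\end{proof}

\begin{lemma}[Tracking]
\label{lem:track}
There are $\gamma,C_0>0$ with the following property. Let $y$ be a forced path, and let $\Lambda\ge0$ satisfy $\int_s^{s'}(g-\gamma)\le\Lambda$ whenever $s\le s'$ and $w(s)\ne0$. Suppose $\delta':=C_0e^{C_0\Lambda}\delta\le1$. Then there is a curriculum $q'$, with trajectory $x$ from $y(0)$, such that
\[
\sup|x-y|\le\delta',\qquad\int|q'-q|\le\delta',\qquad\cost(q')\le\cost(q)+\delta' .
\]
If $\delta\le1$, one may always take $\Lambda=C(1+\cost(q))$.
\end{lemma}

\begin{proof}
We cite two facts of linear control \citep{sontag}. A matrix is \emph{stable} if its eigenvalues have negative real parts. If no left eigenvector of $\mathsf A$ with eigenvalue in the closed right half-plane annihilates $\mathsf B$, then $\mathsf A+\mathsf BG$ is stable for some $G$. If $\mathcal A$ is stable, then $\mathcal A^\top\Pi+\Pi\mathcal A=-I$ for some $\Pi\succ0$.

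By (H1) and (H3), each $e\in\Eq$ has a gain $G$, with rows supported on $\{z:p_z>0\}$, that makes $b'(e)+F(e)G$ stable. Since $F(e)p=0$, we may subtract multiples of $p$ to make each column of $G$ sum to zero. A partition of unity extends these choices to smooth fields $G(y)$ and $\Pi(y)\succ0$. By \eqref{eq:dist}, the matrix $\mathcal A=b'+FG$ then satisfies
\[
\mathcal A^\top\Pi+\Pi\mathcal A\preceq(-1+C|b|)I\quad\text{on }\Omega .
\]

Choose $\Gamma\ge1$ with $|(G(y)v)_z|\le\Gamma p_z|v|$ for all $y\in\Omega$, $v$ and $z$. With $v=x-y$, use the feedback
\[
q'=q+\Gamma|v|(p-q)+G(y)v .
\]
While $0<\Gamma|v|\le1$, this is a mixture of $q$ and of the probability vector $p+Gv/(\Gamma|v|)\le2p$, the latter with weight $\Gamma|v|$. So $q'$ is a probability vector, $\KL(q'\|p)\le\KL(q\|p)+\Gamma|v|$ by convexity, and $|q'-q|\le C|v|$. Expanding $F$ about $y$ gives
\[
\dot v=\mathcal A(y)v-w+O\big(|v|(|v|+|q-p|)\big).
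\]
Let $n=(v^\top\Pi(y)v)^{1/2}$. Since $|\dot y|\le|b|+C|q-p|+|w|$, there is $\alpha>0$ such that, almost everywhere,
\[
\dot n\le\big(-4\alpha+C(|b|+|q-p|+|v|)\big)n+C|w| .
\]
Now $C(|b|+|q-p|)\le\alpha+C_1g$ for some $C_1$. Also $C|v|\le\alpha$ while $|v|$ is below a constant $v_0\le1/\Gamma$. With $\gamma=\alpha/C_1$ we get $\dot n\le(-\alpha+C_1(g-\gamma))n+C|w|$. Therefore
\[
n(t)\le Ce^{C_1\Lambda}\int_0^te^{-\alpha(t-s)}|w(s)|\,ds,\qquad\text{so}\qquad\sup|v|+\int|v|\le Ce^{C_1\Lambda}\delta .
\]
If $C_0$ is large, $|v|$ never reaches $v_0$ and the three bounds follow. The last claim is Lemma~\ref{lem:energy}.
\end{proof}

\subsection{The stream as a curriculum}

Fix a small $h>0$ and let $\eta\le h$. A \emph{slot} is a block of $\lceil h/\eta\rceil$ steps. It lasts a time $h_\eta\in[h,2h]$ and contains $h_\eta/T$ examples. Their empirical law $\hat q$ is its \emph{type}, and $h_\eta\KL(\hat q\|p)$ is its cost. Different slots are independent.

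\begin{lemma}[Slots]
\label{lem:slots}
\textbf{(a)} The map of a slot is $\Phi(x)=x+h_\eta F(x)\hat q+O(h^2)$ in $C^1(\Omega)$, and the run moves by $O(h)$ within it. Hence the linear interpolation of a run between slot boundaries in $\Omega$ is a forced path, with $q=\hat q$ and $|w|\le Ch$.

\textbf{(b)} There are $e^{o(1/T)}$ types. A type of cost $s$ has probability between $e^{-(s+o(1))/T}$ and $e^{-s/T}$.

\textbf{(c)} Let $q$ be a curriculum on $[0,t]$ with trajectory $x$ in $\{\psi\le1\}$, and let $\eps>0$. Uniformly over starts in some neighborhood of $x(0)$, the run stays within $\eps$ of $x$ up to time $t$ with probability at least $e^{-(\cost(q)+o(1))/T}$. If $q\equiv p$, the probability tends to one.
\end{lemma}

\begin{proof}
(a) Each step moves the point by $O(\eta)$ and has Jacobian $I+O(\eta)$. Within a slot, the point therefore moves by $O(h)$ and the Jacobian is $I+O(h)$. Sum the increments of both, using that $F$ and its derivative are locally Lipschitz.

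(b) This is the method of types (cited; \citealp[\S11.1]{cover}). For $n$ samples there are at most $(n+1)^{|\Z|}$ types, and the probability of $\hat q$ lies between $(n+1)^{-|\Z|}e^{-n\KL(\hat q\|p)}$ and $e^{-n\KL(\hat q\|p)}$.

(c) Extend $q$ by $p$ to the end of the last slot, and let $\bar q_j$ be its average over slot $j$. Across that slot, $x$ changes by $h_\eta F(x)\bar q_j+O(h^2)$. If every type is within $h$ of $\bar q_j$, then (a) and Gronwall's inequality keep the run within $C_t(h+|X_0-x(0)|)$ of $x$. Choose $h$ and the neighborhood to make this less than $\eps$. Now prescribe types within $o(1)$ of the $\bar q_j$. Their total cost is at most $\cost(q)+o(1)$ by Jensen's inequality, and (b) applies. For $q\equiv p$ use the law of large numbers.
\end{proof}

Call a level $a$ \emph{regular} if it has three properties. No point of $\Eq$ has $\psi=a$. Every barrier, as a $[0,\infty]$-valued function of the level, is continuous at $a$. Finally, for each sink $m\in\Eq$ and all late terms of the sequence $(\eta,B)$,
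\begin{equation}
\PP_m\big(\exists k\le e^{1/T}:\ |\psi(X_k)-a|\le e^{-1/T^2}\big)\le e^{-1/(2T^2)} .
\label{eq:level}
\end{equation}
Almost every level is regular. The first two properties exclude countably many levels, since barriers are monotone in $a$. The integral over $a$ of the left side of \eqref{eq:level} is at most $4e^{1/T-1/T^2}$. So for $T\le\frac14$, \eqref{eq:level} fails on a set of measure at most $4e^{-1/T}$, and the Borel--Cantelli lemma applies. We now fix a regular level.

For each sink choose an inner product $\langle\cdot,\cdot\rangle_i$ in which $b'(m_i)$ is strictly dissipative. Let $U_i$ be a small closed ball about $m_i$ in its norm, and let $sU_i$ be the concentric ball of $s$ times the radius. We require that the balls $3U_i$ are disjoint, lie in $\{\psi<a\}$, and lie within $\varrho$ of their centers. We also require $\langle v,b'(x)v\rangle_i\le-\alpha|v|_i^2$ on $3U_i$, for some $\alpha>0$. The mean flow then preserves $sU_i$ for $s\le3$ and converges there to $m_i$.

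A \emph{frame} is a slot with a fixed small $h=h_0$. It is \emph{quiet} if $|\hat q-p|\le h_0$. This is a property of the data alone.

\begin{lemma}[Quiet frames]
\label{lem:quiet}
For every $i$, the map of a quiet frame preserves $U_i$ and $2U_i$, and contracts $|\cdot|_i$ on $2U_i$ by the factor $1-\alpha h_0/2$. Its intermediate steps from $2U_i$ stay in $3U_i$. A frame is quiet except with probability $Ce^{-\kappa_1/T}$, for some $\kappa_1>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slots}(a), $\Phi'=I+h_\eta b'+O(h_0^2)$ and $\Phi(m_i)=m_i+O(h_0^2)$. This gives the deterministic claims for small $h_0$. The last claim is Hoeffding's inequality.
\end{proof}

\subsection{Transitions are rare, and excursions are short}

\begin{lemma}[Upper bound]
\label{lem:upper}
Let $t_1=e^{o(1/T)}$ and start at $m_i$. For a sink $j\ne i$, let $P_j$ be the probability of visiting $U_j$ before $\min(\tau,t_1)$. Let $P_\dagger=\PP(\tau\le t_1)$. In both cases $\limsup T\ln P_j\le-V_{ij}(a)$.
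\end{lemma}

\begin{proof}
Fix a finite $A<V_{ij}(a)$. By regularity choose $\eps>0$ with $V_{ij}(a+\eps)>A+\eps$, or with $V_{i\dagger}(a-\eps)>A+\eps$ if $j=\dagger$. We shall choose a small $\rho$, then a large $t_*$, then a small slot length $h$. We claim that on the event in question, some set of at most $|\Eq|(t_*/h+1)$ slots before $t_1$ has total cost above $A$. The claim suffices. There are $e^{o(1/T)}$ ways to choose those slots and their types, and each choice has probability at most $e^{-A/T}$.

Interpolate the run between slot boundaries, up to the last boundary before the target is hit. Call a vertex \emph{near} $e\in\Eq$ if it is within $\rho$ of $e$. Erase loops as follows. Begin at the last vertex near $m_i$. Follow the path until the next vertex near some zero, skip to the last vertex near that zero, and continue in this way to the end. This leaves at most $|\Eq|$ stretches, and none of their interior vertices is near a zero.

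For small $h$, \eqref{eq:dist} gives $|b|\ge\rho/C$ on any stretch of at least two slots. Suppose a stretch lasts longer than $t_*$. Its first $\lceil t_*/h_\eta\rceil$ slots have $\delta\le Ch(t_*+1)\le1$. By Lemma~\ref{lem:energy} they cost more than $A$ once $t_*=t_*(A,\rho)$ is large, and the claim holds.

Otherwise, join $m_i$ and the successive stretches by straight segments of length at most $2\rho$, each traversed in time $\rho$ with $q=p$. The result is a forced path with $\delta\le C(\rho+ht_*)$. Suppose its cost is at most $A$. Lemma~\ref{lem:track} then applies with $\Lambda$ depending only on $A$, so $\delta'$ is as small as we wish. We obtain a curriculum from $m_i$ of cost at most $A+\eps$. If $j$ is a sink, its trajectory stays below level $a+\eps$ and ends in $2U_j$, from where the mean flow leads to $m_j$. If $j=\dagger$, it reaches level $a-\eps$. Both outcomes contradict the choice of $\eps$. So the stretches cost more than $A$.
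\end{proof}

A \emph{recovery} runs the algorithm from a frame boundary until it reaches level $a$ or lies in $\bigcup_iU_i$ at a frame boundary. Let $n_0\ge1$ be the least integer such that, from every point of $\{\psi<a\}$, recovery takes at most $n_0$ frames with probability at least $\frac12$.

\begin{lemma}[Recovery]
\label{lem:recover}
$n_0=e^{o(1/T)}$.
\end{lemma}

\begin{proof}
Choose $a'\in(a,1)$ so that no zero has $a\le\psi\le a'$. Fix $\eps>0$ and $x_0\in\{\psi\le a\}$. Follow the mean flow from $x_0$, and stop if it reaches level $a'$. If it never does, Lemma~\ref{lem:energy} gives $\int_0^\infty|b|^2<\infty$, so it converges to a zero $e$ with $\psi(e)<a$. If $e=m_i$, stop in $\frac14U_i$.

If $e$ is a saddle, its unstable manifold contains points arbitrarily close to $e$ at which $E<E(e)$, by (H2). Move to such a point along a short segment and resume the flow. The value of $E$ at the successive limits strictly decreases, so this happens at most $|\Eq|$ times.

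We have built a forced path with $q\equiv p$ and arbitrarily small $\delta$. Lemma~\ref{lem:track} turns it into a curriculum of cost at most $\eps$ that ends in $\{\psi>a\}$ or in some $\frac12U_i$. In the second case, extend it by $p$ for one unit of time. By Lemma~\ref{lem:slots}(c), from a neighborhood of $x_0$, recovery takes bounded time with probability at least $e^{-2\eps/T}$. Finitely many such neighborhoods cover $\{\psi\le a\}$. The Markov property gives $n_0\le C_\eps e^{2\eps/T}$.
\end{proof}

\subsection{Regeneration and the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:quiet} and a union bound over frames. For the rest, let $h_\eta$ be the duration of a frame and put
\[
M=\lceil T^{-3}\rceil,\qquad N=M^3n_0,\qquad t_0=Nh_\eta=e^{o(1/T)} .
\]
Let $f$ be the probability that $N$ given frames are not all quiet. For small $T$ we have $f\le e^{-\kappa_1/(2T)}\le\frac12$.

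\emph{Step 1: a run that regenerates.} Define $\tilde X$ with the same start and data as $X$, stopped when it reaches level $a$, at time $\tilde\tau$. It begins with a recovery. When a recovery ends in $U_i$, an \emph{attempt at $i$} begins. The attempt \emph{fails} with the first frame that is not quiet, and a recovery follows. It \emph{succeeds} if its first $N$ frames are quiet. On success we replace the state by the image of $m_i$ under those $N$ frames. This image lies in $U_i$, and a new attempt at $i$ begins.

Let $s_n$ be the time of the $n$-th success and $I_n$ its sink, with $s_0=0$. If $\tilde\tau$ comes before the $n$-th success, put $I_n=\dagger$ and $s_n=\max(\tilde\tau,s_{n-1}+t_0)$. Call $(s_{n-1},s_n]$ the $n$-th \emph{episode}.

Attempts begin at stopping times, and success depends only on the next $N$ frames. Given the earlier history and success, these frames are independent and each is conditioned only on being quiet. The replaced state therefore has a law that depends only on $i$, and the later data are fresh. Hence $(I_n)$ is a Markov chain whose matrix $Q$ does not depend on $X_0$. The same argument gives:
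\begin{quote}
$(*)$ Until its final replacement, an episode that follows a success at $i$ is distributed as the continuation of a true run from $m_i$, conditioned on an event of probability at least $\frac12$.
\end{quote}

\emph{Step 2: the clock.} Let $\xi_n=(s_n-s_{n-1})/t_0-1\ge0$. Then $t_0\xi_n$ is at most the time that episode $n$ spends in failed attempts and recoveries. An episode has at least $k$ failures with probability at most $f^k$. A failed attempt lasts at most $N$ frames, and a recovery lasts at most $2n_0$ frames in conditional expectation. Including the initial recovery,
\[
\EE\xi_n\le6f+2n_0/N\le CT^9 .
\]
If $s_n>(1+T)nt_0$ for some $n\in[2^k,2^{k+1})$, then $\sum_{l\le2^{k+1}}\xi_l>T2^k$. By Markov's inequality this has probability at most $CT^8$. Only $O(1/T)$ values of $k$ are needed to cover $n\le e^{A/T}$. This proves the bounds on $s_n$.

\emph{Step 3: shadowing.} Call an episode \emph{short} if it has at most $M$ failures and each of its recoveries lasts at most $Mn_0$ frames. An episode is short except with probability $f^M+(M+1)2^{-M}$. A short episode, together with the $N$ frames before it, contains $e^{o(1/T)}$ steps. By $(*)$, \eqref{eq:level} and a union bound, the following holds with probability $1-o(1)$. The first $e^{A/T}$ episodes are short, and in all but the first of them
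\begin{equation}
|\psi(\tilde X)-a|>e^{-1/T^2}\quad\text{at every step up to and including }\tilde\tau .
\label{eq:margin}
\end{equation}
We work on this event. The two runs agree until the first replacement. We show by induction that they are within $\eps_0=C(1-\alpha h_0/2)^N$ just after each success, and within $e^{-M}$ during the following episode.

If $X\in2U_i$ when a successful attempt at $i$ begins, the first bound follows from Lemma~\ref{lem:quiet}. This holds at the first success. During the next episode, as long as the distance is at most $e^{-M}$, the true run lies in $2U_j$ whenever $\tilde X$ lies in $U_j$. The quiet frames of an attempt at $j$ then do not increase the $|\cdot|_j$-distance. There are at most $2M^2n_0$ other frames and $2M+2$ changes of norm. Each of these, and any incomplete frame, multiplies the distance by at most a constant. So the distance stays below
\[
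\eps_0e^{CM^2n_0}\le C\exp\big(-\tfrac12\alpha h_0M^3n_0+CM^2n_0\big)<e^{-M},
\]
which closes the induction.

Since $e^{-M}\le e^{-1/T^3}$ and $\psi$ is Lipschitz on $\Omega$, \eqref{eq:margin} shows that the two runs lie on the same side of level $a$ at every step considered. So $I_n=\dagger$ exactly when $\tau\le s_n$, and otherwise $X(s_n)\in2U_{I_n}$.

If $X_0$ lies in a compact subset of the basin of $m_i$, Lemma~\ref{lem:slots}(c) puts the run in $U_i$ at a frame boundary within bounded time, before $\tau$, with probability $1-o(1)$. No success can precede this, because $t_0\to\infty$. The next $N$ frames are quiet with probability $1-f$, and then $I_1=i$. This proves (ii).

\emph{Step 4: the rates.} By $(*)$, $Q_{ij}\le2P_j+f^M+(M+1)2^{-M}$, with $P_j$ as in Lemma~\ref{lem:upper} for a suitable $t_1=e^{o(1/T)}$. Hence $\limsup T\ln Q_{ij}\le-V_{ij}$.

For the converse, suppose $V_{ij}<\infty$ and fix $\eps>0$. Choose a curriculum from $m_i$ of cost at most $V_{ij}+\eps$. If $j$ is a sink, let its trajectory stay in $\{\psi<a\}$ and spend its last unit of time in $\frac12U_j$. If $j=\dagger$, let it end slightly above level $a$, which regularity permits. From any point of $U_i$, the run comes as close to $m_i$ as we wish in bounded time, with probability $1-o(1)$. By Lemma~\ref{lem:slots}(c) it then follows the trajectory with probability at least $e^{-(V_{ij}+2\eps)/T}$.

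All this takes bounded time, so no success intervenes. If $j=\dagger$, the episode ends in $\dagger$. If $j$ is a sink, the run is now in $U_j$ at a frame boundary, so an attempt at $j$ is under way or begins. It succeeds with probability at least $\frac12$. Thus $T\ln Q_{ij}\to-V_{ij}$, and $T\ln t_0\to0$ gives the limit in (iii). Finally, $Q_{ij}\le f$ for $j\ne i$, so $V_{ij}>0$.
\end{proof}

\section{The law of mass action: full proof}
\label{app:mass}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
\emph{Upper bound.} We may assume $n_*(a)<\infty$. For small $\eps>0$, take a curriculum from $m$ to level $a+\eps$, of some duration $t$, with exposure at most $n_*(a+\eps)+\eps$. For small $c$, the same curriculum takes $m(c)$ to level $a$. Since $\KL(q\|p_c)\le q(\Z_1)\ln(1/c)+C$, its cost is at most $(n_*(a+\eps)+\eps)\ln(1/c)+Ct$. Let $c\to0$ and then $\eps\to0$.

\emph{Lower bound.} Fix a small $\rho>0$ and let $c\le\rho$ be small. Let $q$ have cost $A$ relative to $p_c$, and let its trajectory $y$ from $m(c)$ first reach level $a$ at time $t$. Extend it to negative times by resting at $m(c)$ with $q=p_c$. Put $b_c=Fp_c$ and $g_c=|b_c(y)|^2+|q-p_c|^2$. Lemma~\ref{lem:energy}, with $E$ the training loss, gives $\int g_c\le C(1+A)$ uniformly in $c$.

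Let $\gamma$ be the constant of Lemma~\ref{lem:track} for the base run, and let $g_0$ be $g_c$ with $p_0$ in place of $p_c$. For small $c$,
\begin{equation}
g_0\le2g_c+Cc^2\le2g_c+\gamma/2 .
\label{eq:g0}
\end{equation}
Call a time $s\le t$ \emph{calm} if $|b_c(y(s))|\le\rho$ and $\int_s^{s'}g_c\le\frac\gamma4(s'-s)$ for all $s'\in[s,t]$. The calm times form a closed set that contains all sufficiently negative times. By Markov's inequality and the one-sided Hardy--Littlewood maximal inequality, the other times have measure at most
\[
(\rho^{-2}+4/\gamma)\int g_c\le C_\rho(1+A).
\]
At a calm time, \eqref{eq:dist} places $y$ within $C\rho$ of a unique zero of $b_0$. This splits the calm times into finitely many disjoint closed sets.

Erase loops among calm times. Begin at the last calm time near $m$. Follow $y$ to the next calm time, skip to the last calm time near the same zero, and continue until $t$. This leaves at most $|\Eq|$ stretches. Each begins at a calm time and has no calm time in its interior, so their total duration is at most $C_\rho(1+A)$.

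Join $m$ and the stretches by segments of length at most $C\rho$, each traversed in time $\rho$ with $q=p_0$. This is a forced path with $\delta\le C\rho$, and its error is supported on the segments. By calmness and \eqref{eq:g0}, $\int(g_0-\gamma)\le0$ over every initial piece of a stretch. Lemma~\ref{lem:track} for the base run therefore applies with $\Lambda=1$, whatever the size of $A$. It gives a curriculum from $m$ to level $a-C\rho$ whose exposure is within $C\rho$ of that of the stretches. Hence
\[
\int_{\rm stretches}q_s(\Z_1)\,ds\ \ge\ n_*(a-C\rho)-C\rho .
\]
For every $\beta>0$, the variational formula for relative entropy gives
\[
\KL(q\|p_c)\ge\beta q(\Z_1)-\ln(1-c+ce^\beta)\ge\beta q(\Z_1)-ce^\beta .
\]
Take $\beta=(1-\rho)\ln(1/c)$ and integrate over the stretches only:
\[
A\ \ge\ (1-\rho)\big(n_*(a-C\rho)-C\rho\big)\ln(1/c)-c^\rho C_\rho(1+A).
\]
This holds for every admissible curriculum, and shows that there is none if $n_*(a-C\rho)=\infty$. Take the infimum over $A$, let $c\to0$, and then let $\rho\to0$.
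\end{proof}

\end{document}
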